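# Sharp Minimax Rates and Order-Free Convergence for Tensor-on-Tensor Regression with Tensor Train Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For tensor-on-tensor (ToT) regression with an order-$K$ coefficient in tensor train (TT) format, the known upper and lower bounds on the squared error differ by a factor $\log K$. We close this gap for all dimensions and ranks. If the cores have $n_1,\dots,n_K$ entries and $P=\sum_j n_j$, then under the restricted isometry property (RIP) the minimax squared error is of order $\gamma^2H/m$, where $H=\sum_j n_j\log(eP/n_j)$, $\gamma^2$ is the noise variance and $m$ is the sample size. Least squares attains this rate. For a common dimension $d$ and rank $r$ we also find the constant: the minimax risk is $(1+o(1))\gamma^2K(d-1)r^2\log K/m$ as $K\to\infty$. The same entropy formula gives the necessary and sufficient sample size for the RIP. Finally, the logarithm disappears above a signal threshold. There, a scaled gradient method on the cores converges locally to squared error $O(\gamma^2P/m)$, with a contraction factor and a relative basin radius that depend on neither the order nor the condition number.

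## I. Introduction

ToT regression relates covariates $\mathcal B_k\in\mathbb R^{d_1\times\cdots\times d_N}$ to responses $\mathcal Y_k\in\mathbb R^{d_{N+1}\times\cdots\times d_{N+M}}$ through
$$\mathcal Y_k(s)=\langle\mathcal B_k,\mathcal X^\star(:,\dots,:,s)\rangle+\mathcal E_k(s),\qquad k=1,\dots,m,$$
where $s$ runs over the response indices. We write this as $\mathcal Y=\mathcal A(\mathcal X^\star)+\mathcal E$, put $K=N+M$, and take the entries of $\mathcal E$ to be independent $\mathcal N(0,\gamma^2)$. The TT format [2] represents $\mathcal X^\star$ by $K$ cores, of which the $j$-th has $n_j=r_{j-1}d_jr_j$ entries. The total $P=\sum_jn_j$ grows only linearly in $K$. The format is therefore suited to large orders, and the dependence of the error on $K$ is the main statistical question.

Qin and Zhu [1] bounded the squared error of TT-constrained least squares by $O(\gamma^2P\log K/m)$ and stated a minimax lower bound $\Omega(\gamma^2P/m)$. The same gap appears in related work. The covering bounds of [3], [4] are upper bounds only. The lower bounds for Tucker regression [5] and TT denoising [6] count parameters. The VC dimension of TT classifiers is determined in [7] up to a logarithm of the order. For symmetric rank-one tensors, a logarithm of the order is known to be present in the detection threshold [8]. We know of no corresponding lower bound for general TT ranks.

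**Table I.** Squared errors (in units of $\gamma^2/m$) and RIP sample sizes, up to constants. Here $\tilde d,\tilde r$ are the largest covariate dimension and rank, and $H_{\rm in}$ is $H$ computed on the covariate modes.

| | Upper bound | Minimax lower bound | RIP, sufficient | RIP, necessary |
|---|---|---|---|---|
| [1] | $P\log K$ | $P$ | $N\tilde d\tilde r^2\log(N\tilde r)$ | none |
| This paper | $H$ | $H$ | $H_{\rm in}$ | $H_{\rm in}$ |

**Our contributions:** We show that the problem is governed by
$$H=\sum_{j=1}^Kn_j\log\frac{eP}{n_j},\qquad P\le H\le P(1+\log K).\tag{1}$$
For cores of equal size, $H\asymp P\log K$. If one core holds all but $P/\log K$ of the parameters, then $H\asymp P$. Hence neither bound of [1] is sharp in general.

**Statistical Guarantees.** We determine the metric entropy of the TT model (Theorem 1). From it we obtain the RIP sample size (Theorem 2), the minimax rate (Theorems 3 and 4) and the exact asymptotic constant (Theorem 5). The lower bounds vary the cores simultaneously, each over a whole Stiefel manifold.

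**Algorithmic Guarantees.** We prove curvature and retraction bounds for the TT manifold whose constants do not depend on $K$. They yield an order-free local convergence theorem and a logarithm-free error bound for strong signals (Theorem 6).

**Notations.** $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and spectral norms. The $i$-th largest singular value and eigenvalue are $\sigma_i$ and $\lambda_i$. A *frame* is a matrix with orthonormal columns, and a *Haar frame* is a uniformly random one. The constants $c,C>0$ are universal and may change between lines.

## II. Statistical Guarantees for TT-ToT Regression

### A. Tensor Train Decomposition

Let $d_j\ge2$ and $r_0=r_K=1$. We assume $r_j\le d_jr_{j-1}$ and $r_{j-1}\le d_jr_j$, which holds for the TT ranks of every nonzero tensor. Let $\mathcal X^{\langle j\rangle}$ be the $(d_1\cdots d_j)\times(d_{j+1}\cdots d_K)$ unfolding, and define
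$$\mathbb X_{\mathbf r}=\{\mathcal X:\operatorname{rank}\mathcal X^{\langle j\rangle}\le r_j\text{ for all }j\}.$$
Tensors of ranks exactly $\mathbf r$ are dense in $\mathbb X_{\mathbf r}$. Our lower bounds use finite packings, so they also hold for that smaller class.

We identify a core with its left unfolding $V_j\in\mathbb R^{r_{j-1}d_j\times r_j}$ and denote its slices by $V_j(s)\in\mathbb R^{r_{j-1}\times r_j}$. Set $U_0=1$ and $U_j=(U_{j-1}\otimes I_{d_j})V_j$. The tensor $\mathcal X=[V_1,\dots,V_K]$ is $U_K$, reshaped. We have $\mathcal X^{\langle j\rangle}=U_jR_j$, where $R_K=1$ and $R_{j-1}$ is a reshaping of $V_jR_j$. Every element of $\mathbb X_{\mathbf r}$ has a *left-orthogonal* representation, in which $V_1,\dots,V_{K-1}$ are frames [2], [9].

The *uniform profile* is $d_j=d$ and $r_j=\min(r,d^j,d^{K-j})$. It has $H\asymp Kdr^2\log K$ when $K\ge3$ and $r\le d^{K/4}$. To track constants we also use
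$$\Lambda=\sum_{j=1}^K(n_j-r_j^2)\log\frac P{n_j}\le H.$$

**Theorem 1 (Metric entropy).** Let $K\ge1$.

(a) For $\varepsilon\in(0,1]$, the intersection of $\mathbb X_{\mathbf r}$ with any ball of radius $R$ can be covered by at most $e^{\Lambda/2}(100/\varepsilon)^P$ balls of radius $\varepsilon R$.

(b) There are universal $c,\eta>0$ such that $\mathbb X_{\mathbf r}$ contains at least $16e^{cH}$ unit tensors at pairwise distance greater than $\eta$.

(c) For every $\tau\in(0,1/20)$ there is $K_0(\tau)$ with the following property. For the uniform profile with $K\ge K_0(\tau)(1+\log_dr)$, the set $\mathbb X_{\mathbf r}$ contains $n$ unit tensors with pairwise inner products below $\tau^2/2$ in absolute value, where
$$\log n\ge\tfrac12(1-9\tau)K(d-1)r^2\log K.$$

### B. Restricted Isometry and Minimax Risk

We say that $\mathcal A$ has the $(k,\delta)$-RIP, with $\delta\in(0,1)$, if
$$(1-\delta)\|\mathcal X\|_F^2\le\tfrac1m\|\mathcal A(\mathcal X)\|_F^2\le(1+\delta)\|\mathcal X\|_F^2\quad\text{for all }\mathcal X\in\mathbb X_{k\mathbf r}.$$
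Let $H_{\rm in}$ be the quantity (1) for the dimensions $d_1,\dots,d_N$ and the ranks $r_j^{\rm in}=\min(r_j,d_{j+1}\cdots d_N)$.

**Theorem 2 (RIP).** Suppose the covariate entries are independent, with mean zero, variance one and subgaussian norm at most $\psi$. If
$$m\ge C_\psi k^2\delta^{-2}\big(H_{\rm in}+\log(1/\epsilon)\big),$$
then the $(k,\delta)$-RIP holds with probability at least $1-\epsilon$. Conversely, any covariates for which the $(2,1/2)$-RIP holds satisfy $m\ge cH_{\rm in}$.

Thus the factor $\log\tilde r$ in [1, Theorem 1] can be removed, whereas for uniform profiles no design avoids the factor $\log N$.

**Theorem 3 (Upper bounds).** Let $\mathcal A$ be fixed with the $(2,\delta)$-RIP, and let $\mathcal X^\star\in\mathbb X_{\mathbf r}$.

(a) With probability at least $1-e^{-t}$, every minimizer $\widehat{\mathcal X}$ of $\|\mathcal A(\mathcal X)-\mathcal Y\|_F$ over $\mathbb X_{\mathbf r}$ satisfies
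$$\|\widehat{\mathcal X}-\mathcal X^\star\|_F^2\le\frac{64\gamma^2(8H+t)}{(1-\delta)^2m}.$$

(b) If $\delta\le1/2$, there is an estimator $\widetilde{\mathcal X}$ such that, for all $\mathcal X^\star\in\mathbb X_{\mathbf r}$,
$$\mathbb E\|\widetilde{\mathcal X}-\mathcal X^\star\|_F^2\le\frac{\gamma^2}{(1-\delta)m}\Big(\Lambda+CP\log\frac{eH}P\Big).$$

**Theorem 4 (Minimax lower bound).** Let $\mathcal A$ be fixed, or random and independent of $\mathcal E$, with $\mathbb E\|\mathcal A(\mathcal X)\|_F^2\le2m\|\mathcal X\|_F^2$ on $\mathbb X_{\mathbf r}$. Then
$$\inf_{\widehat{\mathcal X}}\sup_{\mathcal X^\star\in\mathbb X_{\mathbf r}}\mathbb P\Big(\|\widehat{\mathcal X}-\mathcal X^\star\|_F^2\ge\frac{c\gamma^2H}m\Big)\ge\frac12.$$

This covers RIP designs, and Gaussian designs for every $m$. It raises the bound of [1, Theorem 3] from $P$ to $H$ and drops the assumption there that all ranks exceed a constant. Together with Theorem 3(a), it shows that least squares is minimax optimal for every profile.

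**Theorem 5 (Exact constant).** Consider uniform profiles with $K\to\infty$ and $\log_dr=o(K)$, where $d$ and $r$ may depend on $K$. If $\mathcal A$ has the $(2,\delta)$-RIP with $\delta\to0$, then
$$\inf_{\widehat{\mathcal X}}\sup_{\mathcal X^\star\in\mathbb X_{\mathbf r}}\mathbb E\|\widehat{\mathcal X}-\mathcal X^\star\|_F^2=(1+o(1))\frac{\gamma^2K(d-1)r^2\log K}m.$$

The packing also closes the logarithmic gap in [7] for classification.

**Corollary 1.** The class $\{\mathcal Z\mapsto\operatorname{sign}\langle\mathcal X,\mathcal Z\rangle:\mathcal X\in\mathbb X_{\mathbf r}\}$ has VC dimension at least $cH$. For uniform profiles with $K\ge3$ and $r\le d^{K/4}$, this matches the upper bound $O(P\log K)$ of [7].

## III. Optimization Method for TT-ToT Regression

### A. Factorization Approach: Scaled Gradient Descent

Let $f(V_1,\dots,V_K)=\frac1{2m}\|\mathcal A([V_1,\dots,V_K])-\mathcal Y\|_F^2$. From a left-orthogonal representation of $\mathcal X^{(t)}$, compute
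$$D_j=-(I-V_jV_j^\top)\,\nabla_{V_j}f\,(R_jR_j^\top)^{-1}\quad(j<K),\qquad D_K=-\nabla_{V_K}f,$$
and set
$$\mathcal X^{(t+1)}=[V_1+D_1,\dots,V_K+D_K].\tag{2}$$
A QR sweep restores left-orthogonality without changing the tensor. The iterates are stored as cores. Beyond the gradients, one step costs $O(K\bar d\bar r^3)$ operations, where $\bar d=\max_jd_j$ and $\bar r=\max_jr_j$.

The preconditioning follows scaled gradient descent [10], which [1] suggests as future work. The update is also an Euler step for the core equations of dynamical low-rank approximation [11]. Our contribution is the guarantee. Write $\underline\sigma(\mathcal X)=\min_{1\le j<K}\sigma_{r_j}(\mathcal X^{\langle j\rangle})$ and $\sigma_\star=\underline\sigma(\mathcal X^\star)$.

**Theorem 6.** Let $K\ge2$, let $\mathcal A$ have the $(4,1/4)$-RIP, and let $\mathcal X^\star$ have ranks $\mathbf r$ with $\sigma_\star\ge10^4\gamma\sqrt{H/m}$. With probability at least $1-2e^{-P}$, every $\mathcal X^{(0)}\in\mathbb X_{\mathbf r}$ with $\|\mathcal X^{(0)}-\mathcal X^\star\|_F\le\sigma_\star/100$ produces well-defined iterates, and
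$$\|\mathcal X^{(t)}-\mathcal X^\star\|_F\le2^{-t}\|\mathcal X^{(0)}-\mathcal X^\star\|_F+7\gamma\sqrt{P/m}.$$
On the same event, least squares satisfies $\|\widehat{\mathcal X}-\mathcal X^\star\|_F\le7\gamma\sqrt{P/m}$.

The signal condition cannot in general be weakened by more than a constant. For ranks one, the tensors used to prove Theorem 4 have $\sigma_\star\ge c\gamma\sqrt{H/m}$, and they force a squared error of order $\gamma^2H/m$.

### B. Comparison with IHT and RGD

Table II compares (2) with iterative hard thresholding (IHT) and Riemannian gradient descent (RGD) as analyzed in [1], whose RGD analysis extends [12].

**Table II.** Local guarantees up to constants. Here $\kappa$ is the condition number of $\mathcal X^\star$, and squared errors are in units of $\gamma^2/m$.

| Method | Iterate | RIP order | Basin radius | Steps to halve error | Squared error |
|---|---|---|---|---|---|
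| IHT [1] | full tensor | $4\mathbf r$ | $\sigma_\star/K$ | $1$ | $K\bar d\bar r^2\log K$ |
| RGD [1] | cores | $(K+3)\mathbf r$ | $\sigma_\star/(K^2\bar r\kappa)$ | $K^2\bar r\kappa^2$ | $K^5\bar d\bar r^3\kappa^2\log K$ |
| (2) | cores | $4\mathbf r$ | $\sigma_\star$ | $1$ | $P\le K\bar d\bar r^2$ |

Rates free of $\kappa$ are known for Riemannian methods with TT-SVD retraction [13], [14], under conditions that depend on the order. For example, [14, Theorem 3.2] needs an RIP constant $O(K^{-1/2})$. The curvature bound [14, Lemma 3.1] contains the sum over all unfoldings of the reciprocal smallest singular value. Lemma 4 below has the maximum in place of the sum.

## IV. Conclusion

The minimax rate of TT-based ToT regression is $\gamma^2H/m$. Its excess over the parameter count comes from weak signals and vanishes once $\sigma_\star\gtrsim\gamma\sqrt{H/m}$.

Three limitations remain. The exact constant is proved only for uniform profiles. The estimator attaining it is neither efficient nor of low rank. Theorem 6 is local, and we do not claim an efficient initialization at the sample size of Theorem 2; the computational barriers found in [5] suggest that one may not exist.

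# Supplementary Material

Lemmas 1–4 are stated and proved in Section XI.

## V. An Orthogonal Decomposition

Suppose $V_1,\dots,V_j$ are frames. Then the spaces $\mathbb S_i=\operatorname{range}(U_i)\otimes\mathbb R^{d_{i+1}\cdots d_K}$, $0\le i\le j$, are decreasing. For a tensor $\mathcal Z$, put
$$W_i(\mathcal Z)=(U_{i-1}\otimes I)^\top\mathcal Z^{\langle i\rangle}.$$
This matrix depends only on $\mathcal Z$ and $V_1,\dots,V_{i-1}$. The projection of $\mathcal Z$ onto $\mathbb S_{i-1}$ has $i$-th unfolding $(U_{i-1}\otimes I)W_i(\mathcal Z)$. The projection $\mathcal Q_i$ onto $\mathbb S_{i-1}\cap\mathbb S_i^\perp$ is therefore given by
$$(\mathcal Q_i\mathcal Z)^{\langle i\rangle}=(U_{i-1}\otimes I)(I-V_iV_i^\top)W_i(\mathcal Z).$$
Consequently, as in the analysis of the TT-SVD [2],
$$\operatorname{dist}^2(\mathcal Z,\mathbb S_j)=\sum_{i\le j}\ell_i(\mathcal Z),\qquad\ell_i(\mathcal Z)=\|(I-V_iV_i^\top)W_i(\mathcal Z)\|_F^2.\tag{3}$$

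If all $K$ cores are frames, then $\mathcal X=[V_1,\dots,V_K]$ is a unit tensor spanning $\mathbb S_K$. The squared singular values of $\mathcal X^{\langle j\rangle}$ are the eigenvalues of the trace-one matrix $\rho_j=R_jR_j^\top$, and
$$\rho_K=1,\qquad\rho_{j-1}=\sum_sV_j(s)\rho_jV_j(s)^\top.\tag{4}$$
Trains with Haar cores are known as random matrix product states [15]. The recursion (4) with Haar frames is used in [16] to compute the volume of TT varieties.

## VI. Proof of Theorem 1

### A. Local Covering

By scaling, take $R=1$. Let $\mathcal Z$ be the centre of the ball, and put $\varepsilon_0=\varepsilon/\sqrt2$ and $\varepsilon_j=\varepsilon\sqrt{n_j/(2P)}$. Given frames $V_1,\dots,V_{j-1}$, we build a list of frames $V_j$ such that every $\mathcal X\in\mathbb X_{\mathbf r}$ in the ball has $\ell_j(\mathcal X)\le\varepsilon_j^2$ for some member of the list.

If $r_j=r_{j-1}d_j$, the list is $\{I\}$. Otherwise put $W_0=W_j(\mathcal Z)$, and take a $1/2$-net of the $r_{j-1}d_j\times r_j$ frames in spectral norm, of size at most $5^{n_j}$. Complete each net point $F$ to an orthogonal matrix $[F,F_\perp]$, and let
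$$\mathbb T_F=\{T:\|T\|\le1,\ \|(F_\perp^\top-TF^\top)W_0\|_F\le2\}.$$
This set lies in a space of dimension $n_j-r_j^2$. Its diameter is at most 6 in the norm $T\mapsto\|T\|+\|TF^\top W_0\|_F$. It thus has an $\varepsilon_j$-net in that norm of size at most $(13/\varepsilon_j)^{n_j-r_j^2}$. For each point $T'$ of this net, add to the list a frame spanning $\operatorname{range}(F+F_\perp T')$.

To check the list, let $W=W_j(\mathcal X)$. Then $\|W-W_0\|_F\le1$, and the columns of $W$ lie in the range of some frame with $r_j$ columns. Choose $F$ within $1/2$ of that frame. Every $w$ in its range satisfies $\|F_\perp^\top w\|\le\|w\|/2\le\|F^\top w\|$. The range therefore equals $\operatorname{range}(F+F_\perp T)$ for some $T$ with $\|T\|\le1$. Since $(F_\perp^\top-TF^\top)W=0$, we have $T\in\mathbb T_F$. For the nearest net point $T'$,
$$\|W-(F+F_\perp T')F^\top W\|_F=\|(T-T')F^\top W\|_F\le\|(T-T')F^\top W_0\|_F+\|T-T'\|\le\varepsilon_j.$$
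Hence $\ell_j(\mathcal X)\le\varepsilon_j^2$.

After $K$ steps, $\langle U_K,\mathcal X\rangle$ lies within 1 of $\langle U_K,\mathcal Z\rangle$. Round it to accuracy $\varepsilon_0$ using at most $13/\varepsilon_0$ values. By (3), the resulting multiple of $U_K$ has squared distance at most $\sum_{j=0}^K\varepsilon_j^2=\varepsilon^2$ from $\mathcal X$. Since $1+\sum_j(n_j-r_j^2)\le P$, the number of outcomes is at most
$$\frac{13}{\varepsilon_0}\prod_j5^{n_j}\Big(\frac{13}{\varepsilon_j}\Big)^{n_j-r_j^2}\le e^{\Lambda/2}\Big(\frac{100}\varepsilon\Big)^P.\qquad\square$$

### B. Packing for an Arbitrary Profile

**Reduced ranks.** Put $q_K=1$. For $j=K,\dots,1$, call $j$ *expanding* if $d_jq_j\le r_{j-1}$, and set
$$q_{j-1}=\begin{cases}d_jq_j,&j\text{ expanding},\\ \min(r_{j-1},\lfloor d_j/2\rfloor q_j),&\text{otherwise}.\end{cases}$$
Using $\lfloor d/2\rfloor\ge d/3$, induction gives
$$r_j/3\le q_j\le r_j,\qquad q_j\le d_jq_{j-1},\qquad q_{j-1}\le d_jq_j.$$
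In particular $q_0=1$, and $n_j'=q_{j-1}d_jq_j$ lies in $[n_j/9,n_j]$.

Call $j$ *frozen* if both $j$ and $j-1$ are expanding, *saturated* if $q_j>\frac34d_jq_{j-1}$, and *active* if it is neither. Index 1 is not expanding, index $K$ is not saturated, and no index is both expanding and saturated.

**A random train with spread spectra.** For frozen $j$, take the frame $V_jx=d_j^{-1/2}\sum_s(x\otimes e_s)\otimes e_s$. For all other $j$, take independent Haar frames of size $q_{j-1}d_j\times q_j$. Let $\mathcal X=[V_1,\dots,V_K]$ and $u_j=q_j\mathbb E\operatorname{tr}\rho_j^2$.

A frozen step has $\rho_{j-1}=\rho_j\otimes I/d_j$, so $u_{j-1}=u_j$. For the other steps, (4) and Lemma 2(a) give
$$u_{j-1}\le1+\frac98\,\frac{q_{j-1}}{d_jq_j}\,u_j.\tag{5}$$
The coefficient of $u_j$ is at most $9/16$ unless $j$ is expanding. An expanding step that is not frozen sends $u_j\le5$ to $u_{j-1}\le7$. The next step is then not expanding, and it sends $u_{j-1}\le7$ to $u_{j-2}\le5$. As $u_K=1$, we conclude that $u_j\le7$ for all $j$.

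**Active indices carry a fixed share of the weight.** For $L\ge e$ put $w_j=n_j\log(LP/n_j)$. We claim that
$$\sum_jw_j\le C\sum_{a\text{ active}}w_a,\tag{6}$$
with $C$ independent of $L$.

Assign a frozen index $j$ to the leftmost index $a$ of its run of expanding indices. Then $a$ is active, and
$$n_j'=q_{j-1}^2\le4^{a-j}q_{a-1}^2=4^{a-j}n_a'.$$
Assign a saturated index $j$ to the first nonsaturated index $a>j$. Since $a-1$ is not expanding, $a$ is active. The ranks grow by a factor of at least $3/2$ at each saturated index, so
$$n_j'\le\tfrac43q_j^2\le\tfrac43(\tfrac49)^{a-1-j}q_{a-1}^2\le\tfrac43(\tfrac49)^{a-1-j}n_a'.$$
In both cases $n_j\le27(4/9)^{|j-a|}n_a$. Moreover, $n_j\le tn_a$ implies $w_j\le2\max(t,\sqrt t)w_a$, because $t(1+\log(1/t))\le2\sqrt t$ for $t\le1$. Summing the geometric series proves (6).

**Counting.** Call a realization $\mathcal Z$ of $\mathcal X$ *good* if
$$\sum_{j\text{ active}}w_jq_j\operatorname{tr}\rho_j^2\le14\sum_{j\text{ active}}w_j.$$
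By Markov's inequality, $\mathcal X$ is good with probability at least $1/2$. For good $\mathcal Z$, the set $J$ of active indices with $q_j\operatorname{tr}\rho_j^2\le28$ carries at least half of the active weight.

For $j\in J$ let $k_j=\lceil q_j/112\rceil$. By Cauchy–Schwarz, the largest $k_j-1$ eigenvalues of $\rho_j$ sum to at most $1/2$. Lemma 3 therefore applies with $s=1/8$. Its exponents satisfy $\kappa_j\ge n_j'/896\ge n_j/8064$, because $j$ is not saturated. Take $\lambda=256LP$ and $\eta^2=1/(256L)$. By (6),
$$\mathbb P\big(1-\langle\mathcal X,\mathcal Z\rangle^2\le\eta^2\big)\le e^P\prod_{j\in J}\Big(\frac{n_j}{LP}\Big)^{\kappa_j}\le\exp\Big(P-c_1\sum_jw_j\Big),$$
where $c_1$ does not depend on $L$.

Now $\sum_jw_j=H+P\log(L/e)$. Fix $L$ so that $c_1\log(L/e)\ge5$. The last part of Lemma 3 gives at least $\frac12e^{c_1H+4P}\ge16e^{c_1H}$ unit tensors with $\|\mathcal Z-\mathcal Z'\|_F^2\ge1-\langle\mathcal Z,\mathcal Z'\rangle^2>\eta^2$. $\square$

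### C. Nearly Orthogonal Packing

Let $h=\lceil\log_dr\rceil$ and $b=\lfloor K/B\rfloor$, where $B=B(\tau)$ is fixed below. Consider a train of order $b$ with ranks $q_j=\min(r,d^j,d^{b-j})$ and independent Haar cores. Then $q_j=r$ for $h\le j\le b-h$, and $u_{b-h}\le r\le d^h$. Since $9/(8d)\le\min(9/16,d^{-1/2})$, (5) gives $u_j\le16/7+1\le4$ for $h\le j\le b-3h$.

**Almost all eigenvalues are of order $1/r$.** Put $T=\lceil\log_{3/2}(16/\tau)\rceil$, and fix $j$ with $h<j\le b-3h-T$. With probability at least $1-\tau$ we have $\operatorname{tr}\rho_{j+T}^2\le4/(\tau r)$. The eigenvalues that are at least $1/(2r)$ sum to at least $1/2$. By Cauchy–Schwarz, there are then at least $\tau r/16$ of them.

Apply Lemma 2(b) with $\theta=\tau/T$ to $V_{j+T},\dots,V_{j+1}$ in turn. Each step replaces the count $k$ by at least $\min((1-\theta)r,3k/2)$. It reduces the eigenvalue bound by a factor depending only on $\tau$, since $k/r\ge\tau/16$ throughout. So there is $\alpha=\alpha(\tau)\in(0,1)$ such that, with probability at least $1-2\tau$,
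$$\lambda_{\lceil(1-\tau)r\rceil}(\rho_j)\ge\alpha/r.\tag{7}$$

**Packing one block.** With probability at least $1/2$, (7) holds on a set $J$ containing at least a fraction $1-4\tau$ of these indices $j$. For such a realization, Lemma 3 applies with $k_j=\lceil(1-2\tau)r\rceil$ and $s=\tau\alpha/4$. Take $\eta^2=s$ and $\lambda=32bdr^2/s$. We obtain $A$ unit tensors of order $b$ with pairwise squared inner products below $1-s$, where
$$\log A\ge\tfrac12(1-4\tau)(1-2\tau)(b-4h-T)(d-1)r^2\log b-32bdr^2-\log2.$$

**Concatenating blocks.** Fix $B$ with $(1-s)^{\tau B/2}<\tau^2/2$, which is possible because $s$ depends only on $\tau$. The greedy Gilbert–Varshamov argument gives at least $2^{-B}A^{(1-\tau)B}$ words of length $B$ over these $A$ tensors, any two of which differ in more than $\tau B$ places.

Map each word to the tensor product of its letters, with fixed unit vectors in the remaining $K-Bb$ modes. The results lie in $\mathbb X_{\mathbf r}$. Inner products multiply over blocks, so they are below $\tau^2/2$ in absolute value. Finally, $(1-\tau)(1-2\tau)(1-4\tau)\ge1-7\tau$ and $d\le2(d-1)$. The stated cardinality follows once $K/(1+h)$ is large in terms of $\tau$. $\square$

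## VII. Proof of Theorem 2

Let $\mathbf B$ be the matrix whose rows are the vectorized covariates. The map $\mathcal A$ applies $\mathbf B$ to each slice $\mathcal X(:,\dots,:,s)$, and the slices of $\mathcal X\in\mathbb X_{k\mathbf r}$ lie in $\mathbb X_{k\mathbf r^{\rm in}}$. As in [1], it suffices to prove the RIP for slices.

The matrix deviation inequality [17, Section 9.1] states that, for a set of unit vectors with Gaussian width $w$,
$$\sup_x\big|\|\mathbf Bx\|-\sqrt m\big|\le C_\psi(w+u)$$
with probability at least $1-2e^{-u^2}$. By Lemma 1, the unit sphere of $\mathbb X_{k\mathbf r^{\rm in}}$ has $w\le4k\sqrt{H_{\rm in}}$. This proves sufficiency.

For necessity, apply Theorem 1(b) to the covariate profile, and tensor each element of the packing with one fixed response basis vector. Under $\mathcal A/\sqrt m$, the images lie in an $m$-dimensional ball of radius 2 and are $\eta/2$-separated. Comparing volumes gives $e^{cH_{\rm in}}\le(1+8/\eta)^m$. $\square$

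## VIII. Proof of Theorem 3

**Part (a).** Under the $(k,\delta)$-RIP, Lemma 1 and a Gaussian union bound give, with probability at least $1-e^{-t}$,
$$\sup_{\mathcal Z\in\mathbb X_{k\mathbf r},\,\|\mathcal Z\|_F\le1}\langle\mathcal E,\mathcal A(\mathcal Z)\rangle\le4\gamma\sqrt{m(2k^2H+t)}.\tag{8}$$
For $\Delta=\widehat{\mathcal X}-\mathcal X^\star\in\mathbb X_{2\mathbf r}$, optimality gives
$$(1-\delta)m\|\Delta\|_F^2\le\|\mathcal A(\Delta)\|_F^2\le2\langle\mathcal E,\mathcal A(\Delta)\rangle.\tag{9}$$
Now use (8) with $k=2$.

**Part (b).** We use a continuous form of the progressive mixture rule [18], [19]. Identity (10) is a case of the relation between relative entropy and mismatched estimation [20], and we derive it directly.

Put $y=\mathcal Y/\gamma$ and $\theta=\mathcal A(\mathcal X^\star)/\gamma$, so that $y\sim\mathcal N(\theta,I)$. Take a maximal subset of $\mathbb X_{\mathbf r}$ with pairwise distances greater than $\omega=\gamma\sqrt{P/m}$, and let $\mathbb V$ be its image under $\mathcal A/\gamma$. By maximality, some $v_0\in\mathbb V$ has $\|v_0-\theta\|^2\le2P$.

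By Theorem 1(a), at most $e^{\Lambda/2}(200i)^P$ points of the subset lie within $i\omega$ of $\mathcal X^\star$. By the RIP, a point at distance at least $(i-1)\omega$ has $\|v-\theta\|^2\ge P(i-1)^2/2$. Hence, for $\tau\in(0,1/2]$,
$$\sum_{v\in\mathbb V}e^{-\tau^2\|v-\theta\|^2/4}\le e^{\Lambda/2}\Big(\sum_{i\ge1}200i\,e^{-\tau^2(i-1)^2/8}\Big)^P\le e^{\Lambda/2}(C/\tau^2)^P.$$

With $g$ an auxiliary standard Gaussian vector, define
$$\mu_s(z)=\frac{\sum_vv\,e^{-s\|z-v\|^2/2}}{\sum_ve^{-s\|z-v\|^2/2}},\qquad\hat\theta=\frac1{1-\tau}\int_\tau^1\mathbb E_g\,\mu_s\big(y+\sqrt{1/s-1}\,g\big)\,ds.$$
The argument of $\mu_s$ is distributed as $\theta+\xi/\sqrt s$, with $\xi$ standard Gaussian. Let
$$\Phi(s)=\mathbb E\log\sum_v\exp\Big(\sqrt s\langle v-\theta,\xi\rangle-\frac s2\|v-\theta\|^2\Big).$$
Suppose first that all sums run over a finite subset of $\mathbb V$ containing $v_0$. Differentiation and Gaussian integration by parts give
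$$\Phi'(s)=-\tfrac12\mathbb E\|\mu_s(\theta+\xi/\sqrt s)-\theta\|^2.\tag{10}$$
Keeping only the term $v_0$ shows that $\Phi(1)\ge-P$. Jensen's inequality and the subadditivity of $x\mapsto x^{1-\tau}$ give
$$(1-\tau)\Phi(\tau)\le\log\sum_ve^{-(1-\tau)\tau^2\|v-\theta\|^2/2}\le\frac\Lambda2+P\log\frac C{\tau^2}.$$

Integrate (10) over $[\tau,1]$. The bounds are uniform in the finite subset, and the series defining $\mu_s$ converge absolutely. Fatou's lemma therefore extends the integrated bound to all of $\mathbb V$. By convexity,
$$\mathbb E\|\hat\theta-\theta\|^2\le(1-\tau)^{-2}\big(\Lambda+2P\log(C/\tau^2)+2P\big).$$
Choose $\tau=P/(2H)$. Since $(1-\tau)^{-2}\le1+6\tau$ and $\Lambda\le H$, the right side is at most $\Lambda+CP\log(eH/P)$.

By the RIP, the map $\mathcal A(\mathcal X)/\gamma\mapsto\mathcal X$, for $\mathcal X\in\mathbb X_{\mathbf r}$, is Lipschitz with constant $\gamma/\sqrt{(1-\delta)m}$. Kirszbraun's theorem extends it to a map $\Psi$ on the whole response space with the same Lipschitz constant. Take $\widetilde{\mathcal X}=\Psi(\hat\theta)$. $\square$

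## IX. Proofs of Theorems 4 and 5 and Corollary 1

Given a packing $\mathcal Z_1,\dots,\mathcal Z_n$ and $t>0$, let $\mathbb P_i$ be the law of the data when $\mathcal X^\star=t\mathcal Z_i$, and let $\mathbb P_0$ be the law when $\mathcal X^\star=0$.

**Theorem 4.** Use Theorem 1(b) and $t^2=\gamma^2\log n/(4m)$. Then
$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)=\frac{t^2\,\mathbb E\|\mathcal A(\mathcal Z_i)\|_F^2}{2\gamma^2}\le\frac{\log n}4.$$
By Fano's inequality, any guess of a uniformly random $i$ fails with probability at least $1-\frac14-\frac{\log2}{\log n}\ge\frac12$. An estimate within $t\eta/2$ of $t\mathcal Z_i$ identifies $i$. Since $t^2\ge c\gamma^2H/m$, the theorem follows. $\square$

**Theorem 5, upper bound.** We have $P\le Kdr^2$, and all but $2h$ cores have $r_{j-1}=r_j=r$, where $h=\lceil\log_dr\rceil=o(K)$. Thus
$$\Lambda\le K(d-1)r^2\log K+2hdr^2(1+\log K).$$
Also $P\log(eH/P)=O(Kdr^2\log\log K)$. Apply Theorem 3(b).

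**Theorem 5, lower bound.** Fix $\tau$, use Theorem 1(c), and put $t^2=2(1-\tau)\gamma^2\log n/((1+\delta)m)$. For an estimator $\widehat{\mathcal X}$, let
$$I=\{i:|\langle\widehat{\mathcal X},\mathcal Z_i\rangle|>\tau\|\widehat{\mathcal X}\|_F\}.$$
For suitable signs, $\tau^2|I|^2\le\|\sum_{i\in I}\pm\mathcal Z_i\|_F^2\le|I|+\tau^2|I|^2/2$. Hence $|I|\le2/\tau^2$.

Under $\mathbb P_i$, the variable $\log(d\mathbb P_i/d\mathbb P_0)$ is $\mathcal N(v_i/2,v_i)$ with $v_i\le2(1-\tau)\log n$. By Chebyshev's inequality, it exceeds $(1-\tau/2)\log n$ with probability at most $8/(\tau^2\log n)$. Therefore
$$\frac1n\sum_i\mathbb P_i(i\in I)\le\frac8{\tau^2\log n}+n^{-\tau/2}\,\mathbb E_0|I|\longrightarrow0.$$
If $i\notin I$, then $\|\widehat{\mathcal X}-t\mathcal Z_i\|_F^2\ge(1-\tau^2)t^2$. The minimax risk is thus at least $(1-o(1))(1-\tau^2)t^2$. Let $\tau\to0$. $\square$

**Corollary 1.** On a standard Gaussian input, the classifiers of two unit tensors disagree with probability equal to their angle divided by $\pi$. For the packing of Theorem 1(b), this is at least $\eta/\pi$. By Haussler's theorem [21], a class of VC dimension $v$ has at most $e(v+1)(2e/\varepsilon)^v$ members that pairwise disagree with probability at least $\varepsilon$. Hence $v\ge cH$. $\square$

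## X. Proof of Theorem 6

We use the projection $\mathcal P_{\mathcal X}$ and the space $\mathbb T_{\mathcal X}$ defined before Lemma 4, and write $\mathcal P_\star=\mathcal P_{\mathcal X^\star}$.

**Noise event.** Let $\mathcal W=\mathcal A^*(\mathcal E)/m$. With probability at least $1-2e^{-P}$,
$$\sup_{\mathcal Z\in\mathbb X_{4\mathbf r},\,\|\mathcal Z\|_F\le1}\langle\mathcal W,\mathcal Z\rangle\le\beta:=23\gamma\sqrt{H/m},\qquad\|\mathcal P_\star\mathcal W\|_F\le b:=3\gamma\sqrt{P/m}.$$
The first bound is (8) with $k=4$ and $t=H$. The second follows from Gaussian concentration, since $\mathcal P_\star\mathcal W$ lies in a space of dimension at most $P$ and has covariance at most $\frac{5\gamma^2}{4m}I$. By hypothesis, $\beta\le0.0023\sigma_\star$ and $b\le0.0003\sigma_\star$.

Let $\mathcal X\in\mathbb X_{\mathbf r}$, $\Delta=\mathcal X-\mathcal X^\star$ and $\epsilon=\|\Delta\|_F\le\sigma_\star/100$. By Weyl's inequality, $\underline\sigma(\mathcal X)\ge0.99\sigma_\star$, so the update is defined.

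**Noise on the current tangent space.** We claim that
$$\|\mathcal P_{\mathcal X}\mathcal W\|_F\le b+0.02\epsilon.\tag{11}$$
This is clear if $\epsilon=0$. Otherwise let $\zeta\in\mathbb T_{\mathcal X}$ have unit norm. Lemma 4(b) gives $\mathcal X'=\mathcal X+\epsilon\zeta+\mathcal R\in\mathbb X_{\mathbf r}$ with $\|\mathcal R\|_F\le2.03\epsilon^2/\sigma_\star$. In particular $\|\mathcal X'-\mathcal X^\star\|_F\le2.03\epsilon$. Applying Lemma 4(a) at $\mathcal X^\star$ to both $\mathcal X'$ and $\mathcal X$ yields
$$\epsilon\|(I-\mathcal P_\star)\zeta\|_F\le(2.03^2+1+2.03)\epsilon^2/\sigma_\star\le8\epsilon^2/\sigma_\star.$$
Since $(I-\mathcal P_\star)\zeta\in\mathbb X_{4\mathbf r}$, we get $\langle\mathcal W,\zeta\rangle\le b+8\beta\epsilon/\sigma_\star$. This proves (11).

**One step.** Put $\mathcal M=\mathcal A^*\mathcal A/m$ and $\mathcal G=\mathcal M\Delta-\mathcal W$. Then $\nabla_{V_j}f=W_j(\mathcal G)R_j^\top$. The tangent vector (12) formed from the increments in (2) is therefore $\xi=-\mathcal P_{\mathcal X}\mathcal G$. As $\mathcal P_{\mathcal X}\mathcal X=\mathcal X$,
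$$\Delta+\xi=-(I-\mathcal P_{\mathcal X})\mathcal X^\star-\mathcal P_{\mathcal X}(\mathcal M-I)\Delta+\mathcal P_{\mathcal X}\mathcal W.$$
The first term has norm at most $0.011\epsilon$ by Lemma 4(a). The second has norm at most $\epsilon/4$ by the RIP and polarization, because $\Delta$ and $\mathbb T_{\mathcal X}$ lie in $\mathbb X_{2\mathbf r}$. With (11),
$$\|\Delta+\xi\|_F\le0.3\epsilon+b,\qquad\|\xi\|_F\le1.3\epsilon+b\le0.0133\sigma_\star.$$
By Lemma 4(b), the next iterate is within $0.03\|\xi\|_F$ of $\mathcal X+\xi$. Its error is thus at most $\epsilon/2+1.1b$, which is again at most $\sigma_\star/100$. Induction proves the bound on the iterates.

**Least squares.** By (9), $\|\widehat{\mathcal X}-\mathcal X^\star\|_F\le8\beta/3\le\sigma_\star/100$. The cores of $\widehat{\mathcal X}$ minimize $f$, so $\widehat{\mathcal X}$ is a fixed point of (2). Start the iteration there and let $t\to\infty$. $\square$

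## XI. Technical Tools Used in Proofs

A subset of a ball of radius $R$ in a $p$-dimensional normed space has an $\varepsilon$-net of size at most $(1+2R/\varepsilon)^p$. An $n\times k$ standard Gaussian matrix satisfies $\mathbb E\|G\|\le\sqrt n+\sqrt k$. Both facts are standard; see [17].

The first lemma is the net argument of [1], with the accuracy for each core adapted to its size.

**Lemma 1.** The unit ball of $\mathbb X_{k\mathbf r}$ has a subset of size at most $e^{2k^2H}$ on which every linear functional attains at least half of its supremum over that ball.

*Proof.* The ball consists of the tensors $[V_1,\dots,V_K]$ with inner ranks $kr_j$ and $\|V_j\|\le1$. To represent a given element in this way, pad a minimal left-orthogonal representation with zeros. Cover the $j$-th spectral ball to accuracy $n_j/(2P)$ by at most $(5P/n_j)^{k^2n_j}$ points. The product of these nets has size at most $e^{2k^2H}$. Replacing the cores one at a time changes the functional by at most $\sum_jn_j/(2P)=1/2$ times its supremum. $\square$

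**Lemma 2.** Let $V$ be a Haar frame of size $ad\times q$ with $d\ge2$. Let $\rho\succeq0$ have trace one, and put $\rho'=\sum_{s=1}^dV(s)\rho V(s)^\top$.

(a) $\mathbb E\operatorname{tr}\rho'^2\le\frac1a+\frac9{8d}\operatorname{tr}\rho^2$.

(b) Let $a=q=r$, $1\le k\le r$ and $\theta\in(0,1/4]$, and put $k'=\lceil(1-\theta)\min(r,dk)\rceil$. With probability at least $1-\theta$,
$$\lambda_{k'}(\rho')\ge c_\theta\,(k/r)\,\lambda_k(\rho),$$
where $c_\theta>0$ depends only on $\theta$.

*Proof.* (a) Let $n=ad$ and $S=V\rho V^\top$. Orthogonal invariance gives
$$\mathbb ES_{xy}S_{zw}=\alpha\delta_{xy}\delta_{zw}+\beta(\delta_{xz}\delta_{yw}+\delta_{xw}\delta_{yz}).$$
Taking traces yields $n^2\alpha+2n\beta=1$ and $n\alpha+(n^2+n)\beta=\operatorname{tr}\rho^2$. Thus
$$\mathbb E\operatorname{tr}\rho'^2=\alpha ad^2+\beta(a^2d+ad)=\frac1a+\Big(\operatorname{tr}\rho^2-\frac1n\Big)\frac{d(a^2+a-2)}{n^2+n-2}.$$
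Now use $n^2+n-2\ge a^2d^2$ and $a^2+a-2\le9a^2/8$.

(b) Let $F$ hold the top $k$ eigenvectors of $\rho$. Realize the Haar frame $VF$ as $G(G^\top G)^{-1/2}$, with $G$ an $rd\times k$ Gaussian matrix. Then
$$\rho'\succeq\lambda_k(\rho)\,\widetilde G\widetilde G^\top/\|G\|^2,$$
where $\widetilde G$ is $G$ reshaped to size $r\times dk$. By Markov's inequality, $\|G\|^2\le16rd/\theta^2$ with probability at least $1-\theta/2$.

Put $\mu=\min(r,dk)$, $\nu=\max(r,dk)$ and $x_i=\sigma_i^2(\widetilde G)/\nu$. The product $\prod_{i\le\mu}\sigma_i^2(\widetilde G)$ is distributed as a product of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-\mu+1}$. By concavity, $\mathbb E\log(\chi_l^2/l)\ge\mathbb E\log\chi_1^2\ge-2$. Since $\mathbb E\sum_ix_i=\mu$,
$$\mathbb E\sum_{i\le\mu}(x_i-1-\log x_i)\le2\mu+\log(\mu^\mu/\mu!)\le3\mu.$$
Every summand is nonnegative. If $x_{k'}<x<1/e$, then more than $\theta\mu$ summands exceed $\log(1/x)-1$. By Markov's inequality, this has probability at most $\theta/2$ when $x=x(\theta)$ is small enough. As $\nu\ge dk$, the claim holds with $c_\theta=x\theta^2/16$. $\square$

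**Lemma 3.** Let $\mathcal X=[V_1,\dots,V_K]$ have independent frames of sizes $q_{j-1}d_j\times q_j$ as its cores. For $j\in J$, assume that $V_j$ is Haar and $q_j<q_{j-1}d_j$. Let $\mathcal Z$ be a fixed unit tensor such that, for some $s>0$ and integers $1\le k_j\le q_j$,
$$\sum_{i=k_j}^{q_j}\sigma_i^2(\mathcal Z^{\langle j\rangle})\ge4s\qquad(j\in J).$$
Put $\kappa_j=k_j(q_{j-1}d_j-q_j)/2$. Then, for $\eta^2\le s$ and $\lambda>0$,
$$\mathbb P\big(1-\langle\mathcal X,\mathcal Z\rangle^2\le\eta^2\big)\le e^{\lambda\eta^2}\prod_{j\in J}\Big(\frac{32q_{j-1}d_jq_j}{\lambda s}\Big)^{\kappa_j}.$$
Moreover, suppose the left side is at most $p$ for every $\mathcal Z$ in a set that contains $\mathcal X$ with probability at least $1/2$. Then that set has at least $1/(2p)$ elements with pairwise $1-\langle\mathcal Z,\mathcal Z'\rangle^2>\eta^2$.

*Proof.* Write $\ell_i=\ell_i(\mathcal Z)$. The event $E_j=\{\sum_{i<j}\ell_i\le\eta^2\}$ is determined by $V_1,\dots,V_{j-1}$. On this event, (3) shows that $(U_{j-1}\otimes I)W_j(\mathcal Z)$ is within $\sqrt s$ of $\mathcal Z^{\langle j\rangle}$. The vector of singular values is 1-Lipschitz in the Frobenius norm (Mirsky's inequality). Hence $\sigma_{k_j}^2(W_j(\mathcal Z))\ge s/q_j$ for $j\in J$.

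Fix $j\in J$, condition on the earlier cores, and put $n=q_{j-1}d_j$. On $E_j$,
$$\ell_j\ge(s/q_j)\|(I-V_jV_j^\top)F\|_F^2$$
for a fixed $n\times k_j$ frame $F$. By rotation invariance, the last squared norm is distributed as $Y=\|G_2(G^\top G)^{-1/2}\|_F^2$, where $G$ is an $n\times k_j$ Gaussian matrix and $G_2$ consists of its last $n-q_j$ rows.

The variable $Y$ is independent of $G^\top G$, and $Y\ge\|G_2\|_F^2/\|G\|^2$. Also $\mathbb P(\|G\|^2\le16n)\ge1/2$. Therefore, for $t>0$,
$$\mathbb Ee^{-tY}\le2\,\mathbb Ee^{-t\|G_2\|_F^2/(16n)}=2\Big(1+\frac t{8n}\Big)^{-\kappa_j}\le\Big(\frac{32n}t\Big)^{\kappa_j},$$
where we used $\kappa_j\ge1/2$. Take $t=\lambda s/q_j$.

By (3), $1-\langle\mathcal X,\mathcal Z\rangle^2=\sum_i\ell_i$, and
$$\mathbf 1\Big\{\sum_i\ell_i\le\eta^2\Big\}\le e^{\lambda\eta^2}\prod_{j\in J}\mathbf 1_{E_j}e^{-\lambda\ell_j}.$$
Integrating out $V_K,\dots,V_1$ in that order proves the bound. For the last claim, take a maximal separated subset. The neighbourhoods of its points cover the set, and each has probability at most $p$. $\square$

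For the final lemma, let $\mathcal X=[V_1,\dots,V_K]$ be left-orthogonal with ranks exactly $\mathbf r$, and let $\Pi_j$ be the projection onto the row space of $\mathcal X^{\langle j\rangle}$. The tangent space $\mathbb T_{\mathcal X}$ [9] consists of the tensors
$$\xi=\sum_{j=1}^K[V_1,\dots,V_{j-1},D_j,V_{j+1},\dots,V_K],\qquad V_j^\top D_j=0\quad(j<K).\tag{12}$$
It contains $\mathcal X$ and has dimension at most $P$. It lies in $\mathbb X_{2\mathbf r}$: in the $i$-th unfolding, the terms $j>i$ have columns in the range of $U_i$, and the others have rows in the row space of $R_i$.

The orthogonal projection $\mathcal P_{\mathcal X}$ onto $\mathbb T_{\mathcal X}$ keeps the component of $\mathcal Z$ in $\mathbb S_{K-1}$. For $j<K$, it replaces $(\mathcal Q_j\mathcal Z)^{\langle j\rangle}$ by $(\mathcal Q_j\mathcal Z)^{\langle j\rangle}\Pi_j$ [22].

**Lemma 4.** Let $\sigma=\underline\sigma(\mathcal X)$.

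(a) Every $\mathcal Z\in\mathbb X_{\mathbf r}$ satisfies $\|(I-\mathcal P_{\mathcal X})\mathcal Z\|_F\le\|\mathcal Z-\mathcal X\|_F^2/\sigma$.

(b) If $\xi$ is as in (12) and $\|\xi\|_F\le\sigma/2$, then
$$\|[V_1+D_1,\dots,V_K+D_K]-\mathcal X-\xi\|_F\le2\|\xi\|_F^2/\sigma.$$

*Proof.* (a) Put $\epsilon=\|\mathcal Z-\mathcal X\|_F$. The left side is at most $\epsilon$, so we may assume $\epsilon<\sigma$. Then the row projection $\Pi_j'$ of $\mathcal Z^{\langle j\rangle}$ has rank $r_j$. Since the ranks agree,
$$\|\Pi_j'(I-\Pi_j)\|=\|\Pi_j(I-\Pi_j')\|\le\|(\mathcal X-\mathcal Z)^{\langle j\rangle}(I-\Pi_j')\|/\sigma\le\epsilon/\sigma.$$
For $j<K$ we have $(\mathcal Q_j\mathcal Z)^{\langle j\rangle}=(\mathcal Q_j\mathcal Z)^{\langle j\rangle}\Pi_j'$ and $\mathcal Q_j\mathcal X=0$. The ranges of the $\mathcal Q_j$ are orthogonal, so
$$\|(I-\mathcal P_{\mathcal X})\mathcal Z\|_F^2=\sum_{j<K}\|(\mathcal Q_j\mathcal Z)^{\langle j\rangle}(I-\Pi_j)\|_F^2\le\frac{\epsilon^2}{\sigma^2}\sum_{j<K}\|\mathcal Q_j(\mathcal Z-\mathcal X)\|_F^2\le\frac{\epsilon^4}{\sigma^2}.$$

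(b) The right factors of the perturbed train are $R_j+A_j+B_j$, where $A_K=B_K=0$ and, up to reshaping,
$$A_{j-1}=V_jA_j+D_jR_j,\qquad B_{j-1}=V_jB_j+D_j(A_j+B_j).$$
Here $A_0=\xi$ and $B_{K-1}=0$, and $B_0$ is the error to be bounded. For $j<K$, the two terms in each recursion are orthogonal. Hence $\|A_j\|_F\le\|\xi\|_F$, $\|B_j\|_F\le\|B_0\|_F$, and
$$\|\xi\|_F^2=\sum_j\|D_jR_j\|_F^2\ge\sigma^2\sum_{j<K}\|D_j\|^2.$$
It follows that
$$\|B_0\|_F^2=\sum_{j<K}\|D_j(A_j+B_j)\|_F^2\le\frac{\|\xi\|_F^2}{\sigma^2}\big(\|\xi\|_F+\|B_0\|_F\big)^2.$$
Take square roots and use $\|\xi\|_F\le\sigma/2$. $\square$
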